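\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{A UNIFORM POWER RATE FOR THE EIGENVALUE DISTRIBUTION OF SPARSE MULTIPARTITE RANDOM GRAPHS WITH AN ARBITRARY WEIGHT LAW}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $N$ vertices of a random graph are divided into a fixed number $\kappa$ of components whose proportions converge. Edges appear independently with probabilities at most $p/N$, determined by the components of their ends, and carry i.i.d.\ real weights; $p$ is fixed. For the multipartite ensemble, Vengerovsky proved weak convergence in probability of the eigenvalue distribution under a growth condition on all moments of the weights. We prove that, for every weight law, the normalized eigenvalue counting function converges almost surely and uniformly on the real line. The expected uniform distance to the limit is at most $C(N^{-1/60}+\delta_N)$, where $\delta_N$ is the error in the proportions and $C$ depends only on $p$ and $\kappa$. The estimate covers intervals of every length and the multiplicities of all eigenvalues simultaneously. It includes the Erd\H{o}s--R\'enyi graph of any fixed mean degree. The exponent is not claimed to be optimal.
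\end{abstract}

\section{Introduction}

The limiting eigenvalue distribution of a random graph of bounded mean degree was obtained by the moment method in \cite{BG}, and for weighted graphs by moments and resolvents in \cite{KSV}. Vengerovsky \cite{V} treated weighted multipartite graphs. Assuming $\E a^{2m}\le (Cm)^{2m}$ for the weights, he proved weak convergence in probability and found recurrence relations for the limiting moments.

Local convergence of graphs gives more general qualitative results; see \cite{BL} and \cite[Theorem 3.2]{B}. In particular, weak convergence is known to need no moment condition, and the limit is the expected spectral measure of a Galton--Watson tree. For integer weights, L\"uck's determinant argument \cite{L} also gives convergence of the atoms, and hence uniform convergence of the distribution functions \cite{ATV,B}. Related approximation theorems for sofic groups are proved in \cite{J,DPS}. The atom at zero has been studied separately. Its mass for the Erd\H{o}s--R\'enyi graph was computed in \cite{BLS}, and the formula was extended to arbitrary nonzero weights in \cite{HMZ}; see also \cite{GKSS}.

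Strong quantitative results, in the form of local laws, are available for regular graphs \cite{HY}, for random lifts \cite{HX}, and for Erd\H{o}s--R\'enyi graphs of growing degree (see \cite{HK} and its references). Two obstacles appear for independent edges and bounded mean degree. First, a supercritical graph looks like a tree only up to distance of order $\log N$, so a comparison of neighbourhoods does not give a power rate. Second, the limit is irregular. Already for unit weights its atoms are dense \cite[Theorem 3.3]{B}, and a general weight law can put mass arbitrarily close to an atom. Thus even a resolvent estimate at distance $N^{-c}$ from the real axis would not by itself give a power rate for the counting function.

In this paper we obtain a power rate in the uniform metric, with a constant independent of the weight law. To our knowledge no such rate has been published even for the unweighted Erd\H{o}s--R\'enyi graph of fixed mean degree greater than one.

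The proof compares graphs of different sizes by the interpolation method of Guerra and Toninelli \cite{GT}, in its form for sparse graphs \cite{FL,BGT}. We add a small proportion of auxiliary vertices to suppress correlations, as in the pinning arguments for the rank \cite{CEGHR,HMZ}. Their diagonal entries are complex and solve a fixed point equation modelled on subordination for free convolution powers \cite{BB}. Taking the imaginary part of such an equation to get a bound independent of $\im z$ is familiar from \cite{AEK}. The new point is that this choice makes the auxiliary entries follow the quantiles of the relevant Schur complement, at negligible cost along the interpolation. Control at these few scales turns out to suffice, so that the final estimate does not depend on $\im z$.

\section{Main results}

Fix $\kappa\ge1$, $p>0$, a symmetric matrix $\Gamma\in[0,1]^{\kappa\times\kappa}$, and positive numbers $\alpha_1,\dots,\alpha_\kappa$ with sum $1$. For each $N\ge p$ divide $\{1,\dots,N\}$ into components of deterministic sizes $N_1,\dots,N_\kappa$ such that
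\[
\delta_N:=\sum_{u=1}^\kappa\Big|\frac{N_u}{N}-\alpha_u\Big|\longrightarrow0 .
\]
The index $t(i)$ of the component containing $i$ is the \emph{type} of $i$. For $i<j$ let the variables $a_{ij}$, $d_{ij}$ be jointly independent. The weights $a_{ij}$ are copies of a real random variable $a$, and $d_{ij}$ is a Bernoulli variable with mean $p\Gamma_{t(i)t(j)}/N$. Let $A^{(N)}$ be the symmetric matrix with zero diagonal and entries $a_{ij}d_{ij}$ for $i<j$. The ensemble of \cite{V} is the case where $\Gamma$ is the adjacency matrix of a connected simple graph. The Erd\H{o}s--R\'enyi graph is the case $\kappa=1$, $\Gamma=1$.

Write
\[
\sigma_N(\lambda)=\frac1N\#\{j:\lambda_j(A^{(N)})<\lambda\},\qquad
\bar\sigma_N=\E\sigma_N,\qquad \Delta_N=N^{-1/60}+\delta_N .
\]
We use the same symbol for a probability measure and its left-continuous distribution function. Throughout, $C$ denotes constants that depend only on $p$ and $\kappa$.

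\begin{theorem}\label{main}
For every law of $a$ there is a nonrandom probability measure $\sigma$ such that, for all $N\ge p$ and $s>0$,
\begin{equation}\label{rate}
\E\|\sigma_N-\sigma\|_\infty\le C\Delta_N,\qquad
\PP\big(\|\sigma_N-\sigma\|_\infty>C\Delta_N+s\big)\le e^{-2Ns^2}.
\end{equation}
In particular, almost surely $\|\sigma_N-\sigma\|_\infty=O(\Delta_N)$ and
\[
\sup_{\lambda\in\mathbb R}\Big|\frac1N\dim\ker(A^{(N)}-\lambda)-\sigma(\{\lambda\})\Big|=O(\Delta_N).
\]
\end{theorem}

Under the assumptions of \cite{V}, uniqueness of weak limits shows that $\sigma$ is the measure found there.

We have not optimized the exponent. It cannot exceed $1/2$. Indeed, suppose that $\Gamma\ne0$ and $0<\PP(|a|<\lambda)<1$ for some $\lambda$. Condition on the graph and on the weights of all edges that are not isolated. Then $N\sigma_N(\lambda)$ is a constant plus a binomial variable with one trial for each isolated edge, and the expected number of such edges is of order $N$.

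We deduce Theorem \ref{main} from separate estimates of the fluctuations and of the mean. The first is standard, and the second is the substance of the paper.

\begin{theorem}\label{second}
For every law of $a$ and all $N,N'\ge p$,

{\rm(i)} $\E\|\sigma_N-\bar\sigma_N\|_\infty\le CN^{-1/4}$;

{\rm(ii)} $\|\bar\sigma_N-\bar\sigma_{N'}\|_\infty\le C(\Delta_N+\Delta_{N'})$.
\end{theorem}

\section{Proof of Theorem 1}

\subsection{Reductions and notation}

By interlacing, changing one row and the corresponding column of $A^{(N)}$ changes $\sigma_N$ by at most $1/N$. The vectors $(A^{(N)}_{ij})_{j<i}$ are independent. Hence $\sigma_N(\lambda)$ and $\sigma_N(\lambda+0)$ have variance at most $1/N$. Apply this at the quantiles of $\bar\sigma_N$ of orders $1/q,\dots,(q-1)/q$. Monotonicity gives $\E\|\sigma_N-\bar\sigma_N\|_\infty\le 1/q+2qN^{-1/2}$, and $q=\lceil N^{1/4}\rceil$ proves Theorem \ref{second}(i).

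By Theorem \ref{second}(ii), the functions $\bar\sigma_N$ converge uniformly to a distribution function $\sigma$, with $\|\bar\sigma_N-\sigma\|_\infty\le C\Delta_N$. This and (i) give the first bound in (\ref{rate}). The bounded differences inequality gives the second. The remaining assertions follow from the Borel--Cantelli lemma and a comparison of jumps.

It remains to prove Theorem \ref{second}(ii). Replacing $a$ by $a\mathbf 1_{|a|\le K}$ changes each $\bar\sigma_N$ by at most $p\,\PP(|a|>K)$. Since $C$ will not depend on the weight law, we may assume that $a$ is bounded. We may also assume that $N$ is large in terms of $p$ and $\kappa$. Set
\begin{equation}\label{par}
\eps=\lfloor N^{1/60}\rfloor^{-1}\le\tfrac1{10},\qquad n=\eps^{-2},\qquad m=\eps^3N,\qquad\theta=\eps^{27/2}.
\end{equation}
Since $N^{-1/2}\le\eps^{30}$, we have
\begin{equation}\label{par2}
\theta^2m\ge\sqrt N .
\end{equation}

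Fix $z$ in the open upper half-plane $\HH$ and put $\eta=\im z$. Call a matrix $T=D-B$ \emph{admissible} if $B$ is real symmetric and $D$ is diagonal with $\im D_{jj}\ge\eta$. Define
\[
G=-T^{-1},\qquad \Theta(T)=\im\operatorname{Tr}\log T,
\]
using the principal logarithm. Then $\|G\|\le1/\eta$, and for real $b$ we have the Ward identity
\begin{equation}\label{ward}
\im(b^TGb)=\sum_j\im T_{jj}\,|(Gb)_j|^2 .
\end{equation}
To \emph{add a vertex} $(c,b)$, with diagonal entry $c$, $\im c\ge\eta$, and real column $b$, is to pass to
\[
T^+=\begin{pmatrix}T&-b\\-b^T&c\end{pmatrix}.
\]
The Schur complement $S=c+b^TGb$ has $\im S\ge\eta$. The new diagonal entry of $G^+$ is $-1/S$, and
\begin{equation}\label{schur}
\Theta(T^+)=\Theta(T)+\arg S,\qquad G^+=G-\frac{Gbb^TG}{S}\quad\text{on the old vertices}.
\end{equation}
The first identity follows from $\det T^+=S\det T$ by continuity in $b$. Thus adding a vertex, removing one, or changing its column changes $\Theta$ by at most $\pi$. By (\ref{ward}) and (\ref{schur}),
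\begin{equation}\label{infl}
\sum_{j\ \rm old}\im T_{jj}\,|G^+_{jj}-G_{jj}|\le1 .
\end{equation}

We use the following facts about a Poisson process $\omega$ with finite intensity measure $Q$ \cite[Chapters 4, 18, 19]{LP}. Write $D_\ell F=F(\omega+\ell)-F(\omega)$. The Mecke formula is
\[
\E\sum_{\ell\in\omega}\psi(\ell,\omega-\ell)=\E\int\psi(\ell,\omega)\,Q(d\ell).
\]
Expanding the square and applying it gives, for bounded real $\psi$,
\begin{equation}\label{iso}
\E\Big(\sum_{\ell\in\omega}\psi(\ell,\omega-\ell)-\int\psi\,dQ\Big)^2
=\E\int\psi^2dQ+\E\iint D_{\ell'}\psi(\ell)\,D_\ell\psi(\ell')\,dQ\,dQ .
\end{equation}
If $Q$ depends affinely on $\tau$, then $\partial_\tau\E F=\int\E D_\ell F\,\partial_\tau Q(d\ell)$ whenever $D_\ell F$ is bounded. Finally, consider a real function of finitely many independent variables and Poisson processes. If it changes by at most $d$ when one variable is altered or one point is added, the Efron--Stein and Poincar\'e inequalities give
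\begin{equation}\label{var}
\Var F\le d^2\,(\text{number of variables}+\text{total intensity}).
\end{equation}

\subsection{The interpolating ensemble}

Take $M\ge2$ \emph{blocks}. Each has $K_u=\lceil2\alpha_uN\rceil$ \emph{sites} of type $u$, hence at most $3N$ sites in all. Every site is independently open or closed with probability $1/2$. Let $\tau\in[0,1]$. Two distinct sites of types $u,v$ are joined by an independent Poisson number of edges, with mean
\[
\frac{\tau p\Gamma_{uv}}N\quad\text{within a block},\qquad
\frac{(1-\tau)p\Gamma_{uv}}{(M-1)N}\quad\text{between different blocks}.
\]
The edges carry independent copies of $a$, and the weights of parallel edges are added.

We need two kinds of random vectors indexed by the sites. The vector $b_{u,\beta}$ is the column of edge weights that a further site of type $u$ in block $\beta$ would receive. The vector $e_{v,\beta}$ has a copy of $a$ at a uniformly chosen site of type $v$ in block $\beta$, and zeros elsewhere.

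For each \emph{class} $(u,v,k)$, where $1\le u,v\le\kappa$ and $0\le k<n$, take a Poisson number of \emph{auxiliary vertices} with mean $mM$. Each chooses a uniform ordered pair of different blocks $(\beta,\beta')$. It has column $b_{u,\beta}+e_{v,\beta'}$ and diagonal entry $z+\zeta_{uvk}$. All these choices are independent. We set $\zeta_{uv0}=0$, while the $\zeta_{uvk}\in\HH$ with $k\ge1$ are deterministic parameters. The expected number of auxiliary vertices is $\kappa^2\eps MN$.

Let $T$ be the resulting admissible matrix on the open sites and the auxiliary vertices, with diagonal entry $z$ at the sites. We extend $G$ by zero rows and columns at closed or removed sites. Put
\[
\Phi_M(\tau,\zeta)=\frac{\E\Theta(T)}{MN}.
\]
With vectors independent of each other and of $T$, define
\[
S_{uv}=z+(b_{u,1}+e_{v,2})^TG(b_{u,1}+e_{v,2}),\qquad
\widehat S_{uv}=z+(b_{u,1}+e_{v,1})^TG(b_{u,1}+e_{v,1}).
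\]

\begin{lemma}\label{der}
For all $M,\tau,\zeta$,
\[
|\partial_\tau\Phi_M|\le C\max_{u,v}|\E\arg\widehat S_{uv}-\E\arg S_{uv}|+C\eps .
\]
\end{lemma}

\begin{proof}
Apply the Poisson differentiation formula to the edges. An edge changes $\Theta$ by at most $\pi$, so the edges at auxiliary vertices contribute at most $C\eps$. By symmetry of the blocks, the other edges contribute
\begin{equation}\label{der1}
\frac{p}{2N^2}\sum_{u,v}\Gamma_{uv}K_uK_v\,\E(D_{ij}\Theta-D_{ij'}\Theta).
\end{equation}
Here $i$ and $j$ are independent uniform sites of types $u$ and $v$ in block $1$, and $j'$ is a uniform site of type $v$ outside that block. The symbol $D_{ij}$ denotes the increment from one more weighted edge, with $D_{ii}=0$.

Both increments vanish if $i$ is closed. Otherwise let $G^{(i)}$ be the resolvent after closing $i$, and let $b$ be the column of $i$. Writing $\mathbf e_j$ for a coordinate vector, (\ref{schur}) gives
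\[
D_{ij}\Theta=\arg\big(z+(b+a\mathbf e_j)^TG^{(i)}(b+a\mathbf e_j)\big)-\arg\big(z+b^TG^{(i)}b\big).
\]
The last term cancels in (\ref{der1}). The expected number of sites of block $1$ adjacent to auxiliary vertices is at most $C\eps N$. We may therefore discard the auxiliary coordinates of $b$ at a total cost $C\eps$. What remains is independent of $G^{(i)}$. It has the law of $b_{u,1}$ except at coordinate $i$, which plays no role.

The configuration in which the uniform site $i$ has been closed has density
\[
2K_u^{-1}\#\{\text{closed sites of type $u$ in block $1$}\}
\]
with respect to the original configuration. This density is within $K_u^{-1/2}$ of $1$ in $L^1$. Replacing $G^{(i)}$ by $G$ thus costs at most $C\sum_uK_u^{1/2}/N\le C\eps$, and leaves the stated expression.
\end{proof}

We now choose the parameters $\zeta$.

\begin{lemma}[Choice of the auxiliary entries]\label{tune}
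There is a curve $\zeta=\zeta^M(\tau)$, continuous on $[0,1]$ and $C^1$ on $(0,1)$, such that
\begin{equation}\label{fix}
\E\frac{\zeta_{uvk}}{S_{uv}+\zeta_{uvk}}=\frac kn\qquad(1\le k<n).
\end{equation}
Its coordinates lie in a compact subset of $\HH$ independent of $M$ and $\tau$. Along this curve, for each class with $k\ge1$,
\begin{equation}\label{HS}
|\zeta_{uvk}|^2\,\E\sum_{\ell,\ell'\ {\rm of\ class}\ (u,v,k)}|G_{\ell\ell'}|^2\le mM\,\frac kn .
\end{equation}
Moreover,
\begin{equation}\label{path}
|\Phi_M(1,\zeta^M(1))-\Phi_M(0,\zeta^M(0))|\le\int_0^1|(\partial_\tau\Phi_M)(\tau,\zeta^M(\tau))|\,d\tau+\pi\kappa^2\eps .
\end{equation}
\end{lemma}

\begin{proof}
Consider one class with $k\ge1$ and omit its indices. Put $W=(S+\zeta)^{-1}$ and $\Omega=(\E W)^{-1}-\zeta$. The function $\Omega$ is holomorphic in all the parameters $\zeta$ and jointly $C^1$ in $(\tau,\zeta)$. We have
\[
|\E W|^2(\im\Omega+\im\zeta)=-\im\E W\ge(\eta+\im\zeta)\E|W|^2 ,
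\]
and hence $|\E W|^2(\im\Omega-\eta)\ge\eta\,\E|W-\E W|^2$. Also $(\Omega-\E S)\E W=\E[S(W-\E W)]$. Therefore
\[
\im\Omega\ge\eta,\qquad |\Omega-\E S|^2\le\eta^{-1}|\Omega|\,\E|S|^2 .
\]
Since the weights are bounded and $\|G\|\le1/\eta$, the moment $\E|S|^2$ is bounded uniformly in $M,\tau,\zeta$. So $\Omega$ stays in a fixed compact subset of $\HH$.

Equation (\ref{fix}) says that $\zeta$ is a fixed point of the map with coordinates $\frac{k}{n-k}\Omega_{uvk}$. This map sends a product of half-planes holomorphically into a compact convex subset of that product. Brouwer's theorem gives a fixed point. Identify the product with a polydisc centred at this point. By the Schwarz lemma the map multiplies the maximum norm by a factor bounded by a number less than $1$. Thus the fixed point is unique, and the derivative there has spectral radius less than $1$. Uniqueness and compactness give continuity in $\tau$, and the implicit function theorem gives differentiability.

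By (\ref{ward}), the Mecke formula and (\ref{fix}), with sums over the class,
\[
\im\zeta\;\E\sum_{\ell,\ell'}|G_{\ell\ell'}|^2\le\E\sum_\ell\im G_{\ell\ell}=-mM\im\E W=mM\,\frac kn\,\frac{\im\zeta}{|\zeta|^2}.
\]
This is (\ref{HS}). The Mecke formula and (\ref{fix}) also give
\[
\frac{d}{d\tau}\Phi_M(\tau,\zeta^M(\tau))-\partial_\tau\Phi_M
=\frac mN\sum_{u,v,k\ge1}\im\big(\dot\zeta_{uvk}\,\E W_{uvk}\big)
=\eps^3\frac d{d\tau}\sum_{u,v,k\ge1}\frac kn\arg\zeta_{uvk}.
\]
All these arguments lie in $(0,\pi)$. Integration proves (\ref{path}).
\end{proof}

\subsection{Reduction to one block}

We next let $M\to\infty$ with $N,z,\tau$ fixed and $\zeta=\zeta^M(\tau)$. In this limit the other blocks act on block $1$ through independent diagonal entries. The following definition records what we need.

\begin{definition}\label{cell}
A \emph{cell} is a random admissible matrix, together with the laws of two \emph{probes} $(c_X,b_X)$, $(c_Y,b_Y)$ and numbers $\zeta_0=0$, $\zeta_1,\dots,\zeta_{n-1}\in\HH$, with the following properties.

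{\rm(a)} The matrix is built from a configuration $\omega$ with independent parts: the states of at most $3N$ sites (closed, or open with a given diagonal entry), a Poisson process of weighted edges between sites, and a Poisson process of extra vertices whose columns are supported on the sites. The total intensity is at most $CN$.

{\rm(b)} The vectors $b_X,b_Y$ are real and indexed by the sites, $\im c_X\ge\eta$, and $c_Y=0$. For probes independent of each other and of $\omega$, put
\[
X=c_X+b_X^TGb_X,\qquad Y=c_Y+b_Y^TGb_Y,\qquad \Xi=b_X^TGb_Y,
\]
and let $\rho_X,\rho_Y$ be the laws of $X,Y$. The process of extra vertices has among its independent summands Poisson families $\cF_k^X,\cF_k^Y$, $0\le k<n$, each of mean size $m$. A member of $\cF_k^X$ is a copy of $(c_X+L+\zeta_k,b_X)$ with an independent mark $L\sim\rho_Y$. A member of $\cF_k^Y$ is a copy of $(c_Y+L'+\zeta_k,b_Y)$ with an independent mark $L'\sim\rho_X$.

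{\rm(c)} Let $S$ have law $\rho_X*\rho_Y$ and put $\gamma_k=\zeta_k/(S+\zeta_k)$. For $1\le k<n$ and $\cF=\cF_k^X$ or $\cF_k^Y$,
\begin{equation}\label{cellc}
\E\gamma_k=\frac kn,\qquad\E|\gamma_k|^2\le\frac kn,\qquad
|\zeta_k|^2\,\E\sum_{\ell,\ell'\in\cF}|G_{\ell\ell'}|^2\le m .
\end{equation}
\end{definition}

\begin{lemma}\label{limit}
Fix $u,v,\tau$. Every sequence $M\to\infty$ has a subsequence along which, for some cell, $S_{uv}\to S$ and $\widehat S_{uv}\to X+Y+2\Xi$ in law.
\end{lemma}

\begin{proof}
In this proof the constants in $O(\cdot)$ may depend on everything except $M$. Let $\cB$ consist of the sites of block $1$ and of the auxiliary vertices that have $1\in\{\beta,\beta'\}$ or have an edge to block $1$. These auxiliary vertices form a Poisson process of total intensity at most $CN$. Let $G^\circ$ be the resolvent after removal of $\cB$.

Call \emph{diffuse} the parts outside block $1$ of the vectors $b_{t,1}$, $b_{t,\beta}$ and $e_{t,\beta}$, where $t$ is any type and $\beta$ is uniform in $\{2,\dots,M\}$. A diffuse vector $w$ satisfies $\E|w|^2=O(1)$ and
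\[
\|\E ww^T\|\le\max_i\E\big(|w_i|\,\|w\|_1\big)=O(1/M).
\]
Hence, for independent diffuse $w,w'$ and a deterministic matrix $H$,
\begin{equation}\label{diff}
\E|w^THw'|^2=O(\|H\|^2/M),\qquad\E|w^THw|=O(\|H\|\operatorname{rank}H/M).
\end{equation}
The second bound follows from the singular value decomposition.

Let the diffuse vectors be independent of the ensemble. Since $\operatorname{rank}(G-G^\circ)\le|\cB|$, we get $w^TGw-w^TG^\circ w\to0$ in probability. Switching a site, or adding an edge or an auxiliary vertex, changes $G^\circ$ on the sites by a matrix of rank at most $2$ and norm at most $2/\eta$. By (\ref{diff}) and (\ref{var}), for bounded Lipschitz $f$,
\[
\Var\E[f(w^TG^\circ w)\mid G^\circ]=O(1/M).
\]
For any fixed number of independent diffuse vectors, the matrix $(w_i^TG^\circ w_j)$ is therefore asymptotically diagonal. Its diagonal entries are tight and conditionally independent, and their conditional laws are asymptotically deterministic. So they are asymptotically independent. Choose a subsequence along which $\zeta^M(\tau)$ converges, as do the laws of $w^TG^\circ w$ for the finitely many kinds of diffuse vectors.

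Let $w_i$ be the part outside $\cB$ of the column of $i\in\cB$. With closed sites omitted, the Schur formula reads
\[
G|_{\cB}=-\big(T|_{\cB}+(w_i^TG^\circ w_j)_{i,j\in\cB}\big)^{-1}.
\]
The data inside $\cB$ are the states of the sites, the weighted edges, and the auxiliary vertices with their classes and the indicators of $\beta=1$ and $\beta'=1$. These data are independent of $G^\circ$. They converge in total variation, because their Poisson intensities do. Given them, the $w_i$ are independent of each other and of $G^\circ$. Up to $O(1/M)$ in total variation, each $w_i$ is a diffuse vector or a sum of two independent ones. The matrix in parentheses thus converges in law to a matrix as in (a). The same argument applies with one further vertex added, as in the definitions of $S_{uv}$ and $\widehat S_{uv}$.

Take for $b_X$ the part of $b_{u,1}$ inside block $1$. Take for $c_X$ an independent variable with the limiting law of $z+w^TG^\circ w$, where $w$ is the outside part of $b_{u,1}$. Put $b_Y=e_{v,1}$ and $\zeta_k=\lim\zeta^M_{uvk}$. Then, in law,
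\[
z+b_{u,1}^TGb_{u,1}\to X,\qquad e_{v,1}^TGe_{v,1}\to Y,\qquad\widehat S_{uv}\to X+Y+2\Xi .
\]
By symmetry, the first two limits are unchanged when block $1$ is replaced by a uniform $\beta\ge2$. The vectors then coincide with their outside parts with probability $1-O(1/M)$, and $G$ can be replaced by $G^\circ$. It follows that the vertices of class $(u,v,k)$ with $\beta=1$ become $\cF^X_k$, that those with $\beta'=1$ become $\cF^Y_k$, and that $S_{uv}\to S$. This proves (b).

The first two relations in (\ref{cellc}) follow from (\ref{fix}) and from the diagonal terms of (\ref{HS}), since $\im S_{uv}\ge\eta$. For the third, keep in (\ref{HS}) only the pairs with the same $\beta$, or only those with the same $\beta'$. The $M$ blocks contribute equally, and Fatou's lemma applies.
\end{proof}

\subsection{Scales of a cell}

From now on we consider an arbitrary cell. The intervals $(|\zeta_k|/n,\,n|\zeta_k|)$, $1\le k<n$, are its \emph{windows}. The connected components of the complement of their union in $[0,\infty)$ are its \emph{gaps}. Let $\cR$ be the set of integer powers of $2$ in $\bigcup_{k\ge1}(|\zeta_k|/n,\,2n|\zeta_k|)$. Then
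\begin{equation}\label{Rsize}
1\le|\cR|\le Cn\log n .
\end{equation}
A gap may be arbitrarily long on the logarithmic scale, but it carries little probability.

\begin{lemma}\label{gap}
Every gap $J$ satisfies $\PP(|S|\in J)\le7/n$.
\end{lemma}

\begin{proof}
By (\ref{cellc}), $\E|\gamma_k|^2\le k/n$ and $\E|1-\gamma_k|^2\le1-k/n$. If $|S|\le|\zeta_k|/n$, then $|\gamma_k|\ge n/(n+1)$. If $|S|\ge n|\zeta_k|$, then $|1-\gamma_k|\ge n/(n+1)$. Therefore
\[
\PP(|S|\le|\zeta_k|/n)\le\frac{k+3}n,\qquad\PP(|S|\ge n|\zeta_k|)\le\frac{n-k+3}n .
\]
Call $k$ low if its window lies to the left of $J$, and high otherwise. Declare $0$ low and $n$ high. Some low $k$ is followed by a high $k+1$. Then $\PP(|S|\ge\inf J)\le(n-k+3)/n$ and $\PP(|S|\le\sup J)\le(k+4)/n$. Add these bounds and subtract $1$.
\end{proof}

The next lemma controls the probes at the scales in $\cR$. The numbers $\zeta_k$ may be almost real, so its proof begins by moving them slightly into $\HH$.

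\begin{lemma}[Stability]\label{stab}
Let $r\in\cR$. Let $L\sim\rho_Y$ and $L'\sim\rho_X$ be independent of each other, of $\omega$ and of the probes.

{\rm(i)} Let $\Lambda\ge1$ and let $f:\mathbb C^2\to[0,1]$ be Borel. Suppose that $f(w,L)$ is $\Lambda/r$-Lipschitz in $w$ and vanishes for $|w|\ge4r$. Then $I=\E[f(X+L,L)\mid\omega]$ satisfies
\[
\E|I-\E I|\le Cn\Lambda\theta .
\]

{\rm(ii)} $\PP\big(|X+L|\le2r,\ |\Xi|^2\ge\eps^2r\,|Y+L'|\big)\le Cn\eps^{-2}\theta$.

\noindent Both statements remain true with $(X,L)$ and $(Y,L')$ exchanged.
\end{lemma}

\begin{proof}
Choose $k\ge1$ such that $\zeta=\zeta_k$ satisfies $|\zeta|/n<r<2n|\zeta|$, and put $\cF=\cF^X_k$. Add $i\theta|\zeta|$ to the diagonal entries of all members of $\cF$. Denote the new resolvent by $G'$, and put $X'=c_X+b_X^TG'b_X$. Define
\[
H=|\zeta|\,G|_\cF,\quad H'=|\zeta|\,G'|_\cF,\quad
g=\frac{|\zeta|}{X+L+\zeta},\quad g'=\frac{|\zeta|}{X'+L+\zeta+i\theta|\zeta|}.
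\]
If the probe with mark $L$ is added to $\cF$ as a new member $\ell$, then $g=-H_{\ell\ell}$ and $g'=-H'_{\ell\ell}$.

The resolvent identity gives $H'-H=i\theta HH'$. The imaginary part of $H$ is positive semidefinite, so $\|(1-i\theta H)^{-1}\|\le1$ and $\|H'\|_{\rm HS}\le\|H\|_{\rm HS}$. The Mecke formula, the Cauchy--Schwarz inequality and (\ref{cellc}) yield
\begin{equation}\label{close}
\E|g-g'|=\frac1m\,\E\sum_{\ell\in\cF}|H_{\ell\ell}-H'_{\ell\ell}|\le\frac\theta m\,\E\|H\|_{\rm HS}^2\le\theta .
\end{equation}
By (\ref{infl}), when any vertex is added or removed,
\begin{equation}\label{point}
\sum_\ell|\text{change of }H'_{\ell\ell}|\le1/\theta ,
\end{equation}
where the sum runs over the members of $\cF$ present in both configurations.

(i) Put $F(g,L)=f(|\zeta|/g-\zeta,L)$ for $g\ne0$, and $F(0,L)=0$. This function is Lipschitz in $g\in\mathbb C$, with constant at most
\[
\frac\Lambda r\,\frac{(4r+|\zeta|)^2}{|\zeta|}\le41n\Lambda=:\Lambda'.
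\]
Let $I'=\E[F(g',L)\mid\omega]$. By (\ref{close}), $\E|I-I'|\le\Lambda'\theta$. Consider
\[
\Sigma=\sum_{\ell\in\cF}F(-H'_{\ell\ell},L_\ell),
\]
where $L_\ell$ is the mark of $\ell$. Changing the state of a site or adding an edge amounts to at most one removal and one addition of a vertex. By (\ref{point}), these operations and the addition of an extra vertex each change $\Sigma$ by at most $1+2\Lambda'/\theta$. Thus (\ref{var}) gives
\[
\Var\Sigma\le CN(\Lambda'/\theta)^2 .
\]

Apply (\ref{iso}) to $\cF$ with $\psi=F(g',L)$, conditionally on the rest of $\omega$. The sum there is $\Sigma$, and the integral is $mI'$. We have $|D_\ell\psi(\ell')|\le1$. For each $\ell'$, the Mecke formula and (\ref{point}) give $\E\int|D_{\ell'}\psi(\ell)|\,Q(d\ell)\le\Lambda'/\theta$. Hence
\[
\E(\Sigma-mI')^2\le m+m\Lambda'/\theta .
\]
Since $m\le N$, the last two estimates and (\ref{par2}) give $\E|I'-\E I'|\le C\Lambda'\sqrt N/(\theta m)\le C\Lambda'\theta$. This proves (i).

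(ii) Add the vertex $(c_Y+L',b_Y)$ to the cell as a new member of $\cF_0^Y$. Mark the resulting quantities by a subscript $+$. By (\ref{schur}),
\[
X_+=X-\frac{\Xi^2}{Y+L'} .
\]
The law of the new configuration has density $|\cF_0^Y|/m$ with respect to the old one. The two laws are therefore within $m^{-1/2}$ in total variation, and (\ref{close}) gives $\E\min(1,|g_+-g'_+|)\le\theta+m^{-1/2}$. The Mecke formula and (\ref{point}) give $\E|g'-g'_+|\le1/(\theta m)$. Using (\ref{close}) and (\ref{par2}), we obtain
\[
\E\min(1,|g-g_+|)\le4\theta .
\]
On the event in (ii) we have $|X+L+\zeta|\le2r+|\zeta|$ and $|X-X_+|\ge\eps^2r$. There
\[
|g-g_+|\ge\frac{|\zeta|\,|X-X_+|}{(2r+|\zeta|)(2r+|\zeta|+|X-X_+|)}\ge\frac{\eps^2r|\zeta|}{(3r+|\zeta|)^2}\ge\frac{\eps^2}{25n}.
\]
Markov's inequality proves (ii). The exchanged statements follow in the same way, with $\cF_k^Y$ and $\cF_0^X$.
\end{proof}

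\subsection{Decoupling of the two probes}

We do not show that $X$ and $Y$ are nearly independent at every scale. Instead we show that, with high probability, at least one of them can be replaced by an independent copy with an error that is small compared with their sum.

\begin{lemma}[Decoupling]\label{dec}
In every cell, $|\E\arg(X+Y+2\Xi)-\E\arg S|\le C\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: the size of a typical sum.}
For $x\in\mathbb C$ and $0<\mu<1$ put
\[
s_\mu(x)=\min\{s\ge0:\PP(|x+L|\le s)\ge\mu\},\qquad L\sim\rho_Y .
\]
Let $s_Y(y)$ be the analogous $\eps$-quantile of $|y+L'|$, where $L'\sim\rho_X$. These functions are $1$-Lipschitz. If $\mu$ is uniform on $(0,1)$, then $s_\mu(x)$ has the law of $|x+L|$. So if $\mu$ is uniform on $[\eps,2\eps]$ and independent of $X$, Lemma \ref{gap} gives $\PP(s_\mu(X)\in J)\le7/(n\eps)=7\eps$ for every gap $J$. We can therefore fix $\mu\in[\eps,2\eps]$ such that $s_X:=s_\mu$ satisfies
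\begin{equation}\label{same}
(\rho_X\otimes\rho_Y)\{(x,y):s_X(x)\text{ and }s_Y(y)\text{ lie in the same gap}\}\le7\eps .
\end{equation}

Let $R_X(x)=\min\{r\in\cR:r>s_X(x)\}$, with $\min\emptyset=\infty$, and define $R_Y$ likewise. Call $(x,y)$ \emph{good} if
\[
|x+y|\ge\max\big\{s_X(x),\ s_Y(y),\ \tfrac12\min(R_X(x),R_Y(y))\big\}.
\]
The first two inequalities in this condition fail on a set of $\rho_X\otimes\rho_Y$-measure at most $3\eps$. Suppose that they hold and the third fails. Then the interval $[s_X(x),|x+y|]$ meets no window. Indeed, if it contained a point $s$ of a window, the power of $2$ in $(s,2s]$ would belong to $\cR$, and we would have $R_X(x)\le2|x+y|$. The same holds for $[s_Y(y),|x+y|]$. So $s_X(x)$ and $s_Y(y)$ lie in the same gap. By (\ref{same}), the good pairs have measure at least $1-10\eps$.

\smallskip
\emph{Step 2: the cross term.}
Given $\omega$ and the probes, the inequalities $|X+L|\le s_X(X)$ and $|Y+L'|\le s_Y(Y)$ hold together with probability at least $\eps^2$. By Lemma \ref{stab}(ii), for each $r\in\cR$,
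\[
\PP\big(s_X(X)\le2r,\ |\Xi|^2\ge\eps^2r\,s_Y(Y)\big)\le Cn\eps^{-4}\theta .
\]
By (\ref{par}) and (\ref{Rsize}), $|\cR|\,n\eps^{-4}\theta\le C\eps$. Thus, outside an event of probability $C\eps$,
\begin{equation}\label{cross}
r\in\cR,\quad s_X(X)\le2r\quad\Longrightarrow\quad|\Xi|^2\le\eps^2r\,s_Y(Y),
\end{equation}
and the same holds with $X$ and $Y$ exchanged.

\smallskip
\emph{Step 3: a coupling.}
We construct $\widetilde X$, with conditional law $\rho_X$ given $\omega$, such that outside an event of probability $C\eps$,
\begin{equation}\label{coup}
|X-\widetilde X|\le\sqrt2\,\eps\min\big(R_X(X),R_X(\widetilde X)\big).
\end{equation}

For each $r\in\cR$ tile $\mathbb C$ by half-open squares of side $\eps r$. Use a common origin, so that the tilings are nested. Call the set of points within $\eps^2r/|\cR|$ of the grid lines the \emph{margin} of this tiling. If the origin is uniform in a square of side $\eps\max\cR$, a given point lies in a given margin with probability at most $4\eps/|\cR|$. Fix an origin for which the $\rho_X$-masses of the margins sum to at most $4\eps$.

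Let $U_r=\{x:s_X(x)<r\}$. For $x\in U_r$, the disc $B_x=\{L:|x+L|<r\}$ has $\rho_Y$-mass at least $\eps$. A $2r$-separated subset of $U_r$ thus has at most $1/\eps$ points. Hence $U_r$ is covered by $1/\eps$ discs of radius $2r$, and it meets at most $C\eps^{-3}$ squares of side $\eps r$. Let $\mathcal Q$ be the collection of these squares for all $r\in\cR$.

For such a square $Q$ choose $x\in Q\cap U_r$ and put
\[
\phi(w)=\min\Big(1,\frac{|\cR|\operatorname{dist}(w,\mathbb C\setminus Q)}{\eps^2r}\Big),\qquad f(w,L)=\mathbf 1_{B_x}(L)\,\phi(w-L).
\]
Let $\nu$ be the conditional law of $X$ given $\omega$, so that $\E\nu=\rho_X$. Lemma \ref{stab}(i) applies with $\Lambda=|\cR|\eps^{-2}$ and $I=\rho_Y(B_x)\int\phi\,d\nu$. It gives
\[
\E\Big|\int\phi\,d\nu-\int\phi\,d\rho_X\Big|\le Cn|\cR|\eps^{-3}\theta .
\]
The functions $\phi$ and $\mathbf 1_Q$ differ only on the part of the margin inside $Q$. Therefore
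\begin{equation}\label{squares}
\E\sum_{Q\in\mathcal Q}|\nu(Q)-\rho_X(Q)|\le Cn|\cR|^2\eps^{-6}\theta+8\eps\le C\eps^{3/2}\log^2n+8\eps\le C\eps .
\end{equation}

Each atom of the finite partition generated by $\mathcal Q$ is a square of $\mathcal Q$, or the plane, with its maximal proper subsquares from $\mathcal Q$ removed. So the sum of $|\nu-\rho_X|$ over the atoms is at most twice the sum in (\ref{squares}). Given $\omega$, take a maximal coupling of the atom containing $X$ with an atom drawn from $\rho_X$. Then sample $\widetilde X$ from $\rho_X$ conditioned on the latter atom. With probability at least $1-C\eps$, the points $X$ and $\widetilde X$ lie in exactly the same squares of $\mathcal Q$. If the minimum $r$ in (\ref{coup}) is finite, one of the two points lies in $U_r$. Its square of side $\eps r$ belongs to $\mathcal Q$ and so contains both points. This proves (\ref{coup}).

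Construct $\widetilde Y$ in the same way, with $(X,\widetilde X)$ and $(Y,\widetilde Y)$ conditionally independent given $\omega$. Each of the pairs
\begin{equation}\label{pairs}
(\widetilde X,Y),\qquad(X,\widetilde Y),\qquad(\widetilde X,\widetilde Y)
\end{equation}
then has law $\rho_X\otimes\rho_Y$.

\smallskip
\emph{Step 4: cancellation.}
The difference of expectations in the lemma equals $\E Z$, where
\[
Z=\arg(X+Y+2\Xi)-\arg(\widetilde X+Y)-\arg(X+\widetilde Y)+\arg(\widetilde X+\widetilde Y).
\]
All four sums lie in $\HH$, so $|Z|\le2\pi$. Outside an event of probability $C\eps$, the three pairs (\ref{pairs}) are good, and (\ref{cross}), (\ref{coup}) and their versions with $X,Y$ exchanged all hold. In that case put
\[
r=\min\big\{R_X(X),R_X(\widetilde X),R_Y(Y),R_Y(\widetilde Y)\big\}.
\]
Each pair in (\ref{pairs}) has a sum of modulus at least $r/2$. In particular, $r$ is finite.

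Suppose that the minimum is attained at $X$ or $\widetilde X$. Then $|X-\widetilde X|\le\sqrt2\,\eps r$, and hence $s_X(X)\le2r$. By (\ref{cross}) and the goodness of $(\widetilde X,Y)$,
\[
|\Xi|^2\le\eps^2r\,s_Y(Y)\le2\eps^2|\widetilde X+Y|^2 .
\]
Consequently
\[
\Big|\frac{X+Y+2\Xi}{\widetilde X+Y}-1\Big|\le6\eps,\qquad
\Big|\frac{X+\widetilde Y}{\widetilde X+\widetilde Y}-1\Big|\le3\eps,
\]
and $|Z|\le C\eps$. If the minimum is attained at $Y$ or $\widetilde Y$, the same argument compares the first term of $Z$ with the third, and the second with the fourth. Thus $\E|Z|\le C\eps$.
\end{proof}

\subsection{Comparison of two sizes}

Lemmas \ref{der}, \ref{limit} and \ref{dec} show that, for every $\tau\in(0,1)$,
\[
\limsup_{M\to\infty}|(\partial_\tau\Phi_M)(\tau,\zeta^M(\tau))|\le C\eps .
\]
These derivatives are uniformly bounded by Lemma \ref{der}. Hence (\ref{path}) and Fatou's lemma give
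\begin{equation}\label{ends}
\limsup_{M\to\infty}|\Phi_M(1,\zeta^M(1))-\Phi_M(0,\zeta^M(0))|\le C\eps .
\end{equation}
It remains to identify the two ends. Put
\[
h_N(z)=\frac1N\,\E\Theta(z-A^{(N)})=\int\arg(z-\lambda)\,d\bar\sigma_N(\lambda).
\]
Removing all auxiliary vertices changes $\Phi_M$ by at most $\pi\kappa^2\eps$. We also use that a Poisson variable of mean $q$ and a Bernoulli variable of mean $q'$ can be coupled to differ with probability at most $|q-q'|+q'^2$.

At $\tau=1$ there are no edges between sites of different blocks. The numbers of open sites of each type in a block differ from the $N_u$ by at most $N\delta_N+C\sqrt N$ in total, in expectation. On the common vertices, the block and $A^{(N)}$ can be coupled to differ at an expected number of at most $C$ pairs. By (\ref{schur}),
\[
|\Phi_M(1,\zeta^M(1))-h_N(z)|\le C(\eps+\delta_N).
\]

At $\tau=0$ take $M=\lfloor N'/N\rfloor$ and compare the whole ensemble with $A^{(N')}$. The expected total discrepancy in the sizes of the types is at most $N'\delta_{N'}+C(M+N+\sqrt{MN})$. On the common vertices, the expected number of differing pairs is at most $CN$, both inside blocks and between blocks. Hence
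\[
|\Phi_M(0,\zeta^M(0))-h_{N'}(z)|\le C(\eps+\delta_{N'}+M^{-1/2}).
\]

Together with (\ref{ends}), this gives $\limsup_{N'\to\infty}|h_N(z)-h_{N'}(z)|\le C\Delta_N$. For the bounded range of $N$ excluded earlier, the same estimate holds after enlarging $C$. Comparing two given sizes with a third that tends to infinity, we obtain
\[
|h_N(z)-h_{N'}(z)|\le C(\Delta_N+\Delta_{N'})\qquad\text{for all }z\in\HH .
\]
As $\eta\downarrow0$, the value $h_N(\lambda+i\eta)$ tends to $\pi(1-\bar\sigma_N(\lambda))$ at every continuity point of $\bar\sigma_N$. The bound in Theorem \ref{second}(ii) therefore holds outside a countable set of $\lambda$, and everywhere by left continuity. This completes the proof of Theorems \ref{second} and \ref{main}. \hfill$\blacksquare$

\end{document}
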